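# Centred Fisher SAM: Sharpness Aware Minimisation at Near-Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher SAM replaces the training loss by its largest value over a ball in the information geometry of the model. We ask whether sharpness in this geometry suffices to learn at the best possible rate. For Fisher SAM itself it does not. On a convex Gaussian regression model, at every radius, its loss is either constant or has only minimisers with excess loss of order at least $n^{-1/2}$, although $1/n$ is achievable. We show that a correction changes the answer. From the observed sharpness we subtract the sharpness expected on labels drawn from the model's own predictions, and we repeat this over $O(\log n)$ radii. We analyse the resulting loss for Gaussian regression and for softmax classification with bounded logits, measuring error on fresh labels at the training inputs. For every totally bounded model, convex or not, its minimisers attain the metric entropy rate up to a factor $\log n$ in root excess loss. For star-shaped models of diameter at most $n$, which include standard classes of neural networks, they are minimax up to the same factor and an additive $n^{-1/2}\log n$. If the entropy at scale $s$ is $O(s^{-p})$, the excess loss is $O(n^{-2/(2+p)})$ for every $p>0$. This includes $p>2$, where empirical risk minimisation can be polynomially worse. The results are statistical, and we give no efficient algorithm.

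## 1. Introduction

A model that fits noise has many parameter values with low training loss, and only some of them predict well. The flat minima hypothesis (Hochreiter & Schmidhuber, 1997) proposes to tell them apart by the behaviour of the loss nearby. Sharpness aware minimisation (SAM; Foret et al., 2021) implements this by minimising the worst loss over a Euclidean ball. Since Euclidean sharpness depends on the parametrisation (Dinh et al., 2017), Kim et al. (2022) proposed Fisher SAM, which measures the ball by the divergence between predictive distributions.

The motivation for Fisher SAM is statistical: the right geometry should lead to better generalisation. Its theory does not yet show this. The bound of Kim et al. contains a term $\sqrt{k/n}$, where $k$ is the number of parameters, and parameter counting gives a comparable guarantee for empirical risk minimisation (ERM).

There is a natural test. On rich model classes, ERM can miss the minimax rate by a power of $n$ (Birgé & Massart, 1993; Chatterjee, 2014; Kur et al., 2024). If sharpness in the information geometry detects overfitting, a sharpness aware loss should close this gap without further knowledge of the model.

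We show that such a loss exists, but that it does not reward flatness as such. Sharpness contains a label-independent part, which measures the local capacity of the model. ERM is drawn to regions where this part is large, and Fisher SAM to regions where it is small. Both preferences can overwhelm the signal. We therefore penalise only the sharpness in excess of what the model itself predicts.

Our contributions concern Gaussian regression and softmax classification with bounded logits. Error is measured at the training inputs unless stated otherwise.

1. We define Centred Fisher SAM, a reparametrisation invariant loss that uses no prior and no discretisation. For any totally bounded model, we prove that its differences uniformly track those of the test loss. The bound involves no parameter count and allows a singular Fisher matrix (Theorem 3.1).
2. We derive near-minimax rates for all star-shaped models of diameter at most $n$. For entropy exponent $p$ we obtain the rate $n^{-2/(2+p)}$ without logarithms. For bounded, well-specified models with a uniform entropy bound, this rate also holds on new inputs (Section 5).
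3. We prove that uncentred Fisher SAM can lose a factor $\sqrt n$ in excess loss, even with the best radius in hindsight (Theorem 3.4).
4. For regression, we show that averaging the worst and best losses in the ball can replace centring (Theorem 3.3).

## 2. Background

Fix inputs $x_1,\dots,x_n$. A model is any set $\Theta$ with outputs $f_\theta(x_i)\in\mathbb R^c$, which we stack into $f_\theta\in\mathbb R^{nc}$. The labels $y=(y_1,\dots,y_n)$ are independent, with joint law $Q$. We consider two settings.

- **(R) Regression.** Here $c=1$ and $p(\cdot|x_i,\theta)=\mathcal N(f_\theta(x_i),1)$. The true labels are Gaussian with unit variance and arbitrary means.
- **(C) Classification.** The labels are one-hot vectors with arbitrary laws, and $p(\cdot|x_i,\theta)=\mathrm{softmax}(f_\theta(x_i))$. Each logit vector sums to zero and has entries in $[-B,B]$.

Let $P_\theta$ be the joint label law under $\theta$, with expectation $\mathbb E_\theta$. We do not assume that $Q$ belongs to the model. Up to a term independent of $\theta$, the average negative log-likelihood is

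$$
l(\theta)=l(\theta;y)=\frac1n\sum_{i=1}^n\big[\Phi(f_\theta(x_i))-\langle y_i,f_\theta(x_i)\rangle\big],
$$

where $\Phi(z)=z^2/2$ in (R) and $\Phi$ is log-sum-exp in (C). The test loss is $l_D(\theta)=\mathbb E_Q\,l(\theta)$. It equals $\Delta(\theta)^2/2$ plus a constant, where

$$
\Delta(\theta)=\sqrt{\tfrac2n\,\mathrm{KL}(Q\,\|\,P_\theta)}.
$$

We call $\Delta^2/2$ the excess loss.

**Information balls.** Define a pseudometric on $\Theta$ by

$$
d(\theta,\theta')^2=
\begin{cases}
\frac1n|f_\theta-f_{\theta'}|^2&\text{in (R)},\\[2pt]
\frac4n\sum_i\big|\sqrt{p(\cdot|x_i,\theta)}-\sqrt{p(\cdot|x_i,\theta')}\big|^2&\text{in (C)}.
\end{cases}
$$

For a smooth parametrisation, $d(\theta+\epsilon,\theta)^2$ agrees to second order with $\epsilon^\top F(\theta)\epsilon$, where $F$ is the Fisher matrix on the training inputs. Write $\mathbb B(\theta,s)$ for the closed $d$-ball in $\Theta$. The entropy $H(s)$ is the logarithm of the least number of such balls of radius $s$ that cover $\Theta$. We assume that $\Theta$ is totally bounded, so $H(s)<\infty$ for $s>0$.

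The Fisher SAM loss is

$$
l^\gamma_{FSAM}(\theta)=\sup_{\nu\in\mathbb B(\theta,\gamma)}l(\nu). \tag{1}
$$

In (R), after rescaling $\gamma$, this is exactly the KL-ball loss of Kim et al. (2022, Eq. 6) with the input average taken over the training set. We study this exact loss, not its one-step diagonal approximation.

**Two opposite biases.** In (R), let $\xi$ be a standard Gaussian vector and define the local Gaussian width

$$
w(\theta)=\tfrac1n\,\mathbb E\sup_{\nu\in\mathbb B(\theta,\gamma)}\langle\xi,f_\nu-f_\theta\rangle .
$$

Under $P_\theta$, the expected maximum of $l$ over the ball lies $w(\theta)$ above $\mathbb E_\theta l(\theta)$, and the expected minimum lies $w(\theta)$ below it, both up to $\gamma^2/2$. Thus the quantity that ERM gains by overfitting is the one that Fisher SAM charges as a penalty. In a rich model it can vary with $\theta$ by much more than $\gamma^2$.

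## 3. Our Method: Centred Fisher SAM

We subtract the expected sharpness under $P_\theta$. Doing so at one point does not control the minimiser, because the learner may still move the centre of the ball to exploit the noise. We therefore average over the radius, which limits the gain from a small move, and iterate.

Fix $r>0$, $q\in(0,1]$ and an integer $m\ge1$. Put

$$
r_t=rq^{m-t}\quad(0\le t\le m),\qquad R_t=r_1+\dots+r_t,\qquad \gamma=R_m .
$$

> **Algorithm 1: Centred Fisher SAM.** Set $u_0=l$. For $t=1,\dots,m$:
>
> 1) Take the worst case, averaged over the radius:
> $$v_t(\theta;y)=\frac1{r_t}\int_0^{r_t}\sup_{\nu\in\mathbb B(\theta,s)}u_{t-1}(\nu;y)\,ds .$$
> 2) Compute the sharpness expected on the model's own labels:
> $$b_t(\theta)=\mathbb E_{y'\sim P_\theta}\big[v_t(\theta;y')-l(\theta;y')\big].$$
> 3) Centre: $u_t(\theta;y)=v_t(\theta;y)-b_t(\theta)$.
>
> Output any $\hat\theta$ with $u_m(\hat\theta)\le\inf_\Theta u_m+\gamma^2$.

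The functions $b_t$ do not depend on the observed labels. The value $u_m(\theta)$ uses those labels only through the training loss on $\mathbb B(\theta,\gamma)$. Since the construction refers only to predictive distributions, it is unchanged by reparametrising the model or adding redundant parameters.

Throughout, $C$ denotes a constant that may change between occurrences. It is absolute in (R) and depends only on $B$ and $c$ in (C), unless stated otherwise.

**Theorem 3.1 (Generalisation bound of Centred Fisher SAM).** *In setting (R) or (C), let $\Theta$ be totally bounded. For $\kappa\in(0,1/2]$ and $\delta\in(0,1)$, put*

$$
\mathcal E=\kappa^m+\sum_{j=0}^m\kappa^j\sqrt{\frac{1+H(\kappa q^jr/4)}{n}},\qquad
\varepsilon=\gamma+\mathcal E+\sqrt{\frac{\log(1/\delta)}n}.
$$

*With probability at least $1-\delta$, for all $\theta,\theta'\in\Theta$,*

$$
\Big|\big[u_m(\theta)-u_m(\theta')\big]-\big[l_D(\theta)-l_D(\theta')\big]\Big|
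\le C\varepsilon\big(\Delta(\theta)+\Delta(\theta')+\varepsilon\big). \tag{2}
$$

*On the same event, every output of Algorithm 1 satisfies*

$$
\Delta(\hat\theta)\le\inf_{\theta\in\Theta}\Delta(\theta)+C\varepsilon. \tag{3}
$$

**Remark 3.2.** Chaining bounds for ERM sum $\sqrt{H(2^{-j}r)/n}$ with weights $2^{-j}$. The weights are tied to the scales, so fine scales dominate once the entropy exponent exceeds 2. In Theorem 3.1 the weights $\kappa^j$ are independent of the scales $q^j$, and $\kappa$ appears only in the analysis. With $q=1$, only one scale of entropy remains.

Unlike the bound of Kim et al. (2022), (2) is two-sided, concerns the unperturbed test loss, and improves as the models compared become more accurate.

*Proof (sketch).* At a fixed $\theta$, the sharpness $u_t(\theta)-l(\theta)$ is a convex function of the labels with a small Lipschitz constant, so it concentrates. Its mean is zero under $P_\theta$, and a change of measure bounds its mean under $Q$ by $C\gamma\Delta(\theta)$. This controls $u_t$ on a net. Averaging over the radius converts an oscillation bound for $u_t$ into a Lipschitz bound for $v_{t+1}$. Conversely, the oscillation of $u_t$ is bounded by its oscillation on the net plus its Lipschitz constant times the mesh. Together these statements give a contraction, which removes a fixed fraction of the fine-scale noise in each round. Appendix A gives the full proof, including the regularity of $b_t$. ∎

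In regression, the two biases of Section 2 can instead be made to cancel each other.

**Theorem 3.3 (Symmetric version).** *In setting (R), Theorem 3.1 also holds if the recursion in Algorithm 1 is replaced by*

$$
u_t(\theta)=\frac1{2r_t}\int_0^{r_t}\Big[\sup_{\mathbb B(\theta,s)}u_{t-1}+\inf_{\mathbb B(\theta,s)}u_{t-1}\Big]ds. \tag{4}
$$

This version uses only the observed loss landscape and the metric $d$. It is proved in Appendix B.

### 3.1. Illustration: A Cone on Which Fisher SAM Fails

Consider (R) with $f_\theta=\theta$ and $T=n^{1/4}/3$. Let

$$
\Theta=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:\ 0\le t\le T,\ |z|\le t/T\},
\qquad \theta^*=(T/2,0).
$$

The model is a long, thin cone. Estimating $t$ by $y_1$ clipped to $[0,T]$, and $z$ by zero, gives $\mathbb E\Delta^2\le2/n$ at every true parameter. However, the cross-sections have high dimension and varying size. ERM is pulled towards the wide end. As its radius grows, Fisher SAM switches to the tip.

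**Theorem 3.4 (Failure of uncentred sharpness).** *Let $Q=P_{\theta^*}$ in this model. With probability tending to one, the following holds simultaneously for all $\gamma\ge0$. Either $l^\gamma_{FSAM}$ is constant on $\Theta$, or each of its minimisers satisfies*

$$
\Delta(\hat\theta)^2\ge\frac1{900\sqrt n}.
$$

The case $\gamma=0$ is ERM. By Corollary 5.2, Centred Fisher SAM achieves $\Delta^2=O(\log^2n/n)$ on the same model. Theorem 3.4 is proved in Appendix C.

## 4. Related Work

**Sharpness and geometry.** Geometric variants of sharpness are studied by Jang et al. (2022), Jacobsen & Arvanitidis (2025), Dufort-Labbé et al. (2026) and Ahmed et al. (2026). Möllenhoff & Khan (2023) interpret SAM as a relaxation of a Bayesian objective. Chen et al. (2023) prove that SAM outperforms SGD for a particular network and data model. Wen et al. (2023) and Schliserman et al. (2025) give settings where Euclidean flat minima generalise poorly. To our knowledge, no sharpness aware loss was previously known to attain near-minimax rates over general model classes.

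**Suboptimality of ERM.** Birgé & Massart (1993) identified the failure beyond entropy exponent 2. Chatterjee (2014) gave a convex set on which least squares is suboptimal, and our cone is in the same spirit. Kur et al. (2023) showed that, for convex classes, the failure of least squares is due to bias rather than variance. Algorithm 1 can be read as a general correction of this bias.

The rates in Section 5 are classical for estimators built from nets, tests or priors (Le Cam, 1973; Birgé, 1983; Yang & Barron, 1999; Neykov, 2023). What is new is that they are attained by a loss built from local worst cases.

**Ideas used here.** Estimating optimism by simulating from the fitted model follows Efron (2004). Iterated bootstrap bias correction appears in Hall & Martin (1988) and Koltchinskii & Zhilova (2021). Randomising the radius of a ball is a standard device in metric partitioning (Calinescu et al., 2005). The average of a supremum and an infimum in (4) is the tug-of-war operator of Peres et al. (2009).

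## 5. Rates

Throughout this section, $n\ge2$ and $m=\lceil\log_2n\rceil$. Write $\Delta_*=\inf_\Theta\Delta$ and $\tau=\log(1/\delta)$. Bounds hold with probability at least $1-\delta$ unless stated otherwise. In (R), they also apply to the symmetric version.

### 5.1. Arbitrary Models

**Corollary 5.1.** *Suppose $s_n\ge n^{-1/2}$ and $H(s_n)\le ns_n^2$. With $q=1$ and $r=8s_n$,*

$$
\Delta(\hat\theta)\le\Delta_*+Cs_n\log n+C\sqrt{\tau/n}.
$$

*Proof.* For $q=1$ and $\kappa=1/2$,

$$
\gamma=mr,\qquad \mathcal E\le\frac1n+2\sqrt{\frac{1+H(r/8)}n}. \tag{5}
$$

Apply (3). ∎

### 5.2. Neural Networks and Other Star-Shaped Models

Call a model star-shaped if $\{f_\theta:\theta\in\Theta\}$ is star-shaped about one of its points. Convex models are star-shaped. So is any class of networks whose linear output layer, including its bias, may be multiplied by any factor in $[0,1]$. The width, depth, activation and constraints on the other layers are arbitrary.

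Let $\rho_n=\inf_{\tilde\theta}\sup_\theta\mathbb E_\theta\,d(\tilde\theta,\theta)$ be the minimax risk, and put $\rho=\rho_n+n^{-1/2}$.

**Corollary 5.2.** *Suppose the model is star-shaped and has $d$-diameter at most $n$. With $q=1$ and $r$ a suitable constant multiple of $\rho$,*

$$
\Delta(\hat\theta)\le\Delta_*+C\rho\log n+C\sqrt{\tau/n}.
$$

*In particular, if $Q=P_{\theta^*}$ with $\theta^*\in\Theta$, then $\mathbb E\,d(\hat\theta,\theta^*)\le C(\rho_n+n^{-1/2})\log n$.*

*Proof.* We use the local entropy argument of Yang & Barron (1999) and Neykov (2023). Work in the metric $|f_\theta-f_{\theta'}|/\sqrt n$, which is within a factor $\lambda$ of $d$ by Lemma A.1. Put $s_0=8\lambda\rho$.

Suppose $N$ points in a ball of radius $2s$ are more than $s\ge s_0$ apart. Shrink them towards the centre of the star by the factor $s_0/s$. The resulting points belong to the model, are more than $8\rho$ apart in $d$, and have pairwise KL divergence at most $8ns_0^2$.

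By Markov's inequality, an estimator of risk at most $\rho$ identifies the true point with error probability at most $1/4$. Fano's inequality gives

$$
\log N\le\tfrac43(8ns_0^2+\log2)\le Cn\rho^2.
$$

Thus every ball of radius $2s$ is covered by $e^{Cn\rho^2}$ balls of radius $s$. Halving $O(\log n)$ times from the diameter gives $H(\lambda s_0)\le Cn\rho^2\log n$.

Take $r=8\lambda s_0$ in (5) and apply (3). The last claim follows from Lemma A.1(c) by integrating the tail bound. ∎

### 5.3. Polynomial Entropy

Geometric radii remove the logarithm.

**Corollary 5.3.** *Suppose $H(s)\le As^{-p}$ for all $s>0$, where $A\ge1$ and $p>0$. With $q=1/2$ and $r=(A/n)^{1/(2+p)}$,*

$$
\Delta(\hat\theta)\le\Delta_*+C_p(A/n)^{1/(2+p)}+C\sqrt{\tau/n},
$$

*where $C_p$ also depends on $p$.*

*Proof.* Choose $\kappa=2^{-1-p/2}$. Then

$$
\kappa^j\sqrt{H(\kappa2^{-j}r/4)/n}\le(4/\kappa)^{p/2}\,2^{-j}r .
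$$

Since $r\ge n^{-1/2}$ and $\gamma\le2r$, we have $\gamma+\mathcal E\le C_pr$. ∎

In the well-specified case, the excess loss is $O(n^{-2/(2+p)})$, the classical minimax rate for entropy exponent $p$ (Yang & Barron, 1999). For $p>2$, chaining gives ERM only $n^{-1/p}$. This slower rate occurs, up to logarithms, in convex regression in dimension at least five (Kur et al., 2024).

### 5.4. New Inputs

**Corollary 5.4.** *Suppose the inputs are i.i.d., the labels follow $p(\cdot|x,\theta^*)$ for some $\theta^*\in\Theta$, and all outputs are bounded by $B$ at every input. Suppose the entropy bound of Corollary 5.3 holds for every choice of $n$ inputs. With the same radii and probability at least $1-2\delta$,*

$$
\mathbb E_x\,\mathrm{KL}\big(p(\cdot|x,\theta^*)\,\|\,p(\cdot|x,\hat\theta)\big)
\le C'\big(n^{-2/(2+p)}+\tau/n\big),
$$

*where $C'$ depends on $A,p,B,c$.*

*Proof.* We use Theorem 1 of Srebro et al. (2010) for the squared loss. For a class of functions $g$ and a target $g^*$, all bounded by $B$, it gives with probability at least $1-\delta$, uniformly in $g$,

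$$
\mathbb E(g-g^*)^2\le\frac2n\sum_i(g-g^*)^2(x_i)
+C\Big(\mathfrak R^2\log^3n+\frac{B^2\tau}{n}\Big).
$$

Here $\mathfrak R$ is the largest Rademacher complexity of the class over $n$ inputs.

Apply this to each output coordinate at confidence $\delta/c$. Dudley's bound gives $\mathfrak R\le C'\max(n^{-1/2}\log n,\,n^{-1/p})$, so $\mathfrak R^2\log^3n\le C'n^{-2/(2+p)}$. Corollary 5.3, applied conditionally on the inputs, and Lemma A.1 bound the empirical term. Finally, KL is at most half the squared distance between outputs. ∎

### 5.5. Choosing the Radius

For well-specified models, the method of Lepski (1991) removes the need to know $H$ or $\rho_n$. Run Algorithm 1 with $q=1$ and $r=2^jn^{-1/2}$ for $j\ge0$. Denote the total radii by $\gamma_j$ and the outputs by $\hat\theta_j$. Let $j_*$ be the first index at which $\mathcal E\le\gamma_j$, with $\kappa=1/2$. The inequality then holds for all larger $j$.

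Apply Theorem 3.1 with $\tau=n\gamma_j^2$. With probability at least $1-2e^{-m^2}$, we have $d(\hat\theta_j,\theta^*)\le C_*\gamma_j$ for all $j\ge j_*$, where $C_*$ is a constant as in Section 3.

Select the smallest $j$ such that $d(\hat\theta_j,\hat\theta_{j'})\le2C_*\gamma_{j'}$ for all $j'\ge j$. This index is at most $j_*$, so its error is at most $3C_*\gamma_{j_*}$. By (5), this recovers the rates of Corollaries 5.1 and 5.2.

## 6. Conclusion

In Gaussian regression and bounded-logit classification, sharpness in the information geometry suffices for near-minimax learning on star-shaped models of diameter at most $n$. The useful quantity is the difference between observed and expected sharpness. Without centring, Fisher SAM can lose a factor $\sqrt n$, as ERM can.

Algorithm 1 involves nested suprema and expectations, and we do not know how to evaluate it efficiently. Our lower bound is a worst-case statement about the exact loss (1), so it does not conflict with the empirical gains reported for Fisher SAM. We have not shown that $\log n$ rounds, or the logarithm in Corollary 5.2, are necessary. Unbounded logits and practical approximations of $b_t$ also remain open.

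## Appendix A. Proof of Theorem 3.1

Call a label law *admissible* if it is allowed in the setting under consideration. Every $P_\theta$ is admissible. The quantities $\Delta$ and $l_D$ refer to the current admissible law $Q$, while $u_t,v_t,b_t$ do not depend on $Q$.

We regard $l$, $u_t$ and $v_t$ as functions of all $y\in\mathbb R^{nc}$. Since the outputs are bounded, induction shows that $\sup_\theta|u_t(\theta;y)|$ is finite and grows at most linearly in $|y|$. The integrands in Algorithm 1 are monotone in $s$. Thus all the definitions make sense.

### A.1. Preliminaries

**Lemma A.1 (Geometry).** *There is $\lambda\ge1$, equal to 1 in (R) and depending only on $B,c$ in (C), such that:*

(a) $\lambda^{-1}d(\theta,\theta')\le|f_\theta-f_{\theta'}|/\sqrt n\le\lambda\,d(\theta,\theta')$;

(b) $|\Delta(\theta)-\Delta(\theta')|\le|f_\theta-f_{\theta'}|/\sqrt n$;

(c) $d(\theta,\theta')\le\sqrt2\,(\Delta(\theta)+\Delta(\theta'))$.

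*Proof.* In (R), these follow from the definitions and the triangle inequality.

In (C), the map $z\mapsto\sqrt{\mathrm{softmax}(z)}$ is Lipschitz. Its inverse on centred logits is Lipschitz when all probabilities are at least $e^{-2B}/c$. This proves (a).

As a function of the output vector, $D=\mathrm{KL}(Q\|P_f)/n$ is nonnegative on $\mathbb R^{nc}$ and has Hessian at most $I/n$. Hence $|\nabla D|^2\le2D/n$, so $\sqrt{2D}$ is $n^{-1/2}$-Lipschitz. This proves (b).

For (c), use $|\sqrt p-\sqrt{p'}|^2\le\mathrm{KL}(p\|p')$ and the triangle inequality through the true label laws. ∎

With $h=d(\theta,\theta')$, it follows that

$$
|l_D(\theta')-l_D(\theta)|\le\lambda h\,(\Delta(\theta)+\lambda h),
\qquad
\mathrm{KL}(P_{\theta'}\|P_\theta)\le\tfrac12|f_\theta-f_{\theta'}|^2\le\tfrac n2\lambda^2h^2. \tag{6}
$$

We use the following standard concentration result. There is an absolute constant $c_0$ such that, for every admissible $Q$ and every convex, $L$-Lipschitz $G:\mathbb R^{nc}\to\mathbb R$,

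$$
\log\mathbb E_Q\,e^{s(G-\mathbb E_QG)}\le c_0L^2s^2/2\qquad(s\in\mathbb R). \tag{7}
$$

In (R), this is Gaussian concentration and does not require convexity. In (C), each label takes values in a set of diameter $\sqrt2$. Talagrand's convex distance inequality (Talagrand, 1995, Theorem 4.1.1) then gives $Q(|G-\operatorname{med}G|\ge s)\le4e^{-s^2/(8L^2)}$, which implies (7).

Apply (7) under $P_\theta$ and use the Donsker–Varadhan inequality. Optimising over $s$ gives

$$
|\mathbb E_QG-\mathbb E_\theta G|
\le L\sqrt{2c_0\,\mathrm{KL}(Q\|P_\theta)}
=L\sqrt{c_0n}\,\Delta(\theta). \tag{8}
$$

Write $\psi_t=u_t-l$, with $\psi_0=0$ and $R_0=0$.

**Lemma A.2 (Centring).** *For $t\ge1$ and each $\theta$, the functions $v_t(\theta)-l(\theta)$ and $\psi_t(\theta)$ are convex and $(\lambda R_t/\sqrt n)$-Lipschitz in $y$. Moreover,*

$$
|\mathbb E_Q\psi_t(\theta)|\le CR_t\Delta(\theta).
$$

*Proof.* The function $v_t(\theta)-l(\theta)$ is an average of suprema of

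$$
\psi_{t-1}(\nu)+\big[l(\nu)-l(\theta)\big],\qquad d(\nu,\theta)\le r_t .
$$

The bracket is affine in $y$, with gradient of norm at most $\lambda r_t/\sqrt n$. Suprema and averages preserve convexity and Lipschitz bounds, and subtracting $b_t(\theta)$ changes neither. The first claim follows by induction. Since $\mathbb E_\theta\psi_t(\theta)=0$, the second follows from (8). ∎

Write $\operatorname{osc}(u;U)=\sup_Uu-\inf_Uu$.

**Lemma A.3 (Averaging over the radius).** *For bounded $u:\Theta\to\mathbb R$, let $v(\theta)=r^{-1}\int_0^r\sup_{\mathbb B(\theta,s)}u\,ds$. If $h=d(\theta,\theta')\le r$, then*

$$
|v(\theta')-v(\theta)|\le\frac hr\operatorname{osc}\big(u;\mathbb B(\theta,2r)\big).
$$

*Proof.* Let $g(s)=\sup_{\mathbb B(\theta,s)}u$. Since $\mathbb B(\theta',s)\subseteq\mathbb B(\theta,s+h)$,

$$
r\big[v(\theta')-v(\theta)\big]\le\int_r^{r+h}g-\int_0^hg\le h\big[g(2r)-u(\theta)\big].
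$$

Conversely, the supremum over $\mathbb B(\theta',s)$ is at least $g(s-h)$ for $s\ge h$, and at least $u(\theta')$ for $s<h$. Therefore

$$
r\big[v(\theta)-v(\theta')\big]\le\int_{r-h}^rg-h\,u(\theta')\le h\big[g(r)-u(\theta')\big].
$$

Both final brackets are at most the stated oscillation. ∎

### A.2. Proof of the Theorem

Put $K=\gamma/r=\sum_{j=0}^{m-1}q^j\ge1$. For $t<m$,

$$
r_t\le r_{t+1}\le\gamma,\qquad R_t\le Kr_{t+1}.
$$

**Step 1: Control on nets.** For $0\le t\le m$, choose a minimal net $\mathcal N_t\subseteq\Theta$ of mesh $\eta_t=\kappa r_t/4$. Set $e_t=\sqrt{(1+H(\eta_t))/n}$ and $Z=l-l_D$. Let $X_t$ be the maximum of zero and the variables

$$
\frac{|Z(a)-Z(a')|}{d(a,a')},\qquad
\frac{|\psi_t(a)-\mathbb E_Q\psi_t(a)|}{R_t}
\qquad(a,a'\in\mathcal N_t),
$$

omitting those with zero denominator. Their numerators also vanish.

There are at most $2e^{2H(\eta_t)}$ variables. By (7) and Lemma A.2, each is the absolute value of a centred sub-Gaussian variable with variance proxy $C/n$. Thus, for every admissible $Q$ and $\tau\ge0$,

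$$
\mathbb E_QX_t\le Ce_t,\qquad
Q\big(X_t>C(e_t+\sqrt{\tau/n})\big)\le e^{-\tau}. \tag{9}
$$

Since $u_t=l_D+Z+\psi_t$, Lemma A.2 gives, for $a,a'\in\mathcal N_t$,

$$
\big|u_t(a)-u_t(a')-l_D(a)+l_D(a')\big|
\le\big(d(a,a')+2R_t\big)X_t+CR_t\big(\Delta(a)+\Delta(a')+\gamma\big). \tag{10}
$$

The extra $\gamma$ on the right is included for use in Appendix B.

**Step 2: Induction on the local Lipschitz constant.** For every admissible $Q$, we construct random variables $Y_t\ge0$ such that

$$
|u_t(\theta')-u_t(\theta)|\le d(\theta,\theta')\big(\alpha\Delta(\theta)+Y_t\big)
\quad\text{whenever }d(\theta,\theta')\le r_t. \tag{11}
$$

Here $\alpha=2C_0K$, with a constant $C_0\ge\lambda$ fixed below. Write $\bar Y_t=\sup_Q\mathbb E_QY_t$, the supremum being over admissible laws.

By (6) and Cauchy–Schwarz, (11) holds at $t=0$ with

$$
Y_0=\lambda|y-\mathbb E_Qy|/\sqrt n+\lambda^2\gamma.
$$

In both settings $\mathbb E_Q|y-\mathbb E_Qy|^2\le n$, so $\bar Y_0\le C(1+\gamma)$.

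Assume (11) at some $t<m$, for all admissible $Q$. Fix $\theta$, and take $\nu,\nu'\in\mathbb B(\theta,2r_{t+1})$ with nearest net points $a,a'\in\mathcal N_t$. These net points lie in $\mathbb B(\theta,3r_{t+1})$, where $\Delta\le\Delta(\theta)+3\lambda\gamma$. By (6), (10) and $R_t\le Kr_{t+1}$,

$$
|u_t(a)-u_t(a')|\le C_0Kr_{t+1}\big(X_t+\Delta(\theta)+\gamma\big).
$$

This fixes $C_0$, independently of the induction. By (11), each of $|u_t(\nu)-u_t(a)|$ and $|u_t(\nu')-u_t(a')|$ is at most

$$
\eta_t\big(\alpha\Delta(\theta)+2\lambda\alpha\gamma+Y_t\big).
$$

Now $2\eta_t/r_{t+1}\le\kappa/2\le1/4$ and $C_0K+\alpha/4\le\alpha$. Hence

$$
O_t(\theta):=\frac{\operatorname{osc}(u_t;\mathbb B(\theta,2r_{t+1}))}{r_{t+1}}
\le\alpha\Delta(\theta)+\frac\kappa2Y_t+CK(X_t+\gamma). \tag{12}
$$

For $h=d(\theta,\theta')\le r_{t+1}$, Lemma A.3 gives

$$
|v_{t+1}(\theta')-v_{t+1}(\theta)|\le h\,O_t(\theta). \tag{13}
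$$

It remains to control the centring term. Decompose its increment as

$$
\begin{aligned}
b_{t+1}(\theta')-b_{t+1}(\theta)
={}&\mathbb E_\theta\big[v_{t+1}(\theta')-v_{t+1}(\theta)\big]
-\mathbb E_\theta\big[l(\theta')-l(\theta)\big]\\
&+(\mathbb E_{\theta'}-\mathbb E_\theta)\big[v_{t+1}(\theta')-l(\theta')\big].
\end{aligned}
$$

For the first term, use (12) and (13) with the admissible law $Q=P_\theta$, for which $\Delta(\theta)=0$. By (9), its absolute value is at most $h[(\kappa/2)\bar Y_t+CK(e_t+\gamma)]$.

The second term has absolute value $\mathrm{KL}(P_\theta\|P_{\theta'})/n\le\lambda^2h^2/2\le C\gamma h$. The third has absolute value at most $C\gamma h$, by Lemma A.2, (6), and (8) with $Q=P_{\theta'}$. Therefore

$$
|b_{t+1}(\theta')-b_{t+1}(\theta)|\le h\beta_t,
\qquad
\beta_t:=\frac\kappa2\bar Y_t+CK(e_t+\gamma).
$$

The number $\beta_t$ is deterministic and independent of $Q$. Together with (12) and (13), this proves (11) at $t+1$ with

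$$
Y_{t+1}=\frac\kappa2Y_t+CK(X_t+\gamma)+\beta_t. \tag{14}
$$

**Step 3: Solving the recursion.** Taking expectations in (14) gives

$$
\bar Y_{t+1}\le\kappa\bar Y_t+CK(e_t+\gamma).
$$

Consequently,

$$
\kappa\bar Y_m\le C\kappa^m(1+\gamma)+CK\sum_{j=1}^m\kappa^j(e_{m-j}+\gamma)
\le CK(\mathcal E+\gamma).
$$

Unrolling (14) expresses $Y_m$ as a nonnegative linear combination of $Y_0,X_0,\dots,X_{m-1}$ plus a deterministic term. That term is at most $\bar Y_m$. Thus

$$
Y_m\le\bar Y_m+\kappa^mY_0+CK\sum_{j=1}^m\kappa^{j-1}X_{m-j}.
$$

Let $\tau=\log(1/\delta)$. Apply (9) to $X_{m-j}$ with $\tau+j+1$ in place of $\tau$, for $0\le j\le m$. Apply (7) to $Y_0$ with failure probability $e^{-\tau-1}$. The total failure probability is at most

$$
e^{-\tau}\big((e-1)^{-1}+e^{-1}\big)<\delta.
$$

Since $\sum_j2^{-j}\sqrt{j+1}<\infty$ and $n^{-1/2}\le\mathcal E$, on the remaining event we have

$$
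\kappa Y_m\le CK\varepsilon,\qquad X_m\le C\varepsilon. \tag{15}
$$

**Step 4: Conclusion.** Let $a\in\mathcal N_m$ be nearest to $\theta$. Using (11), (15), $\eta_m=\kappa r/4$ and $Kr=\gamma$, we obtain

$$
|u_m(\theta)-u_m(a)|\le C\gamma\big(\Delta(\theta)+\varepsilon\big).
$$

By (6), the same bound holds for $|l_D(\theta)-l_D(a)|$. Also $\Delta(a)\le\Delta(\theta)+\lambda\gamma$. Choose $a'$ for $\theta'$ in the same way. Apply (10), bounding $d(a,a')$ by Lemma A.1(c) and $X_m$ by (15). This proves (2).

Finally, for any $\theta\in\Theta$, the definition of $\hat\theta$ and (2) give

$$
\Delta(\hat\theta)^2-\Delta(\theta)^2
\le C\varepsilon\big(\Delta(\hat\theta)+\Delta(\theta)+\varepsilon\big).
$$

If $\Delta(\hat\theta)+\Delta(\theta)\ge\varepsilon$, divide by this sum to obtain $\Delta(\hat\theta)-\Delta(\theta)\le C\varepsilon$. Otherwise $\Delta(\hat\theta)\le\varepsilon$. Taking the infimum over $\theta$ proves (3). ∎

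## Appendix B. Proof of Theorem 3.3

Let $\mathcal T_t$ be the composition of the first $t$ operators in (4), so that $u_t=\mathcal T_tl$. It commutes with adding constants and satisfies

$$
\mathcal T_t(-u)=-\mathcal T_tu,\qquad
|\mathcal T_tu(\theta)-\mathcal T_tu'(\theta)|\le\sup_{\mathbb B(\theta,R_t)}|u-u'|. \tag{16}
$$

These properties hold for one round and are preserved under composition, with the radii adding.

Hence $\psi_t(\theta)=\mathcal T_t[l-l(\theta)](\theta)$ is $(R_t/\sqrt n)$-Lipschitz in $y$. Gaussian concentration gives (7) without convexity.

The process $Z=l-l_D$ is odd in the noise $y-\mathbb E_Qy$, whose law is symmetric. By the first identity in (16), $\mathcal T_t[Z-Z(\theta)](\theta)$ has mean zero. The inequality in (16) and (6) then give

$$
|\mathbb E_Q\psi_t(\theta)|
\le\sup_{\mathbb B(\theta,R_t)}|l_D-l_D(\theta)|
\le R_t\big(\Delta(\theta)+\gamma\big).
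$$

Thus (9) and (10) hold. Applying Lemma A.3 to $u_t$ and to $-u_t$ gives (13) with $u_{t+1}$ in place of $v_{t+1}$. Steps 2–4 now apply with $\beta_t=0$. ∎

## Appendix C. Proof of Theorem 3.4

Write $y=(y_1,we)$, where $w\ge0$ and $e\in\mathbb R^{n-1}$ is a unit vector. With probability tending to one,

$$
y_1\in[0,T],\qquad w\ge\sqrt n/2=9T^2/2 .
$$

Work on this event, with $n$ large enough that $T\ge20$. Up to a constant,

$$
n\,l(t,z)=w\,h(t,z)+\tfrac12(t-y_1)^2+\tfrac12|z|^2,
\qquad h(t,z)=-\langle e,z\rangle .
$$

The sum of the last two terms lies in $[0,T^2]\subseteq[0,2w/9]$.

Let $s=\sqrt n\,\gamma$ be the Euclidean radius, and let $V(\theta)$ be the maximum of $h$ over $\mathbb B(\theta,\gamma)$. Up to a constant, $(n/w)\,l^\gamma_{FSAM}(\theta)$ lies in $[V(\theta),V(\theta)+2/9]$. Therefore $\theta$ cannot be a minimiser if another point has a value of $V$ smaller by at least $0.3$.

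At the tip and at the point $(T,e)$ on the rim,

$$
V(0,0)\le s/T,\qquad V(T,e)\le s-1 .
$$

Now take $\theta=(t,z)$ with $\varrho=t/T\in[0.4,0.6]$.

**Case $s<2$.** Move $z$ towards $-\varrho e$ by the fraction $\min(1,s/(2\varrho))$ of the segment joining them. The move stays in $\Theta$ and has length at most $s$. It gives

$$
V(\theta)\ge\min(\varrho,s-\varrho)\ge\min(0.4,\,s-0.6).
$$

Since $V(0,0)\le0.1$ and $V(T,e)\le s-1$, one of these two points improves on $\theta$ by at least $0.3$.

**Case $2\le s<0.7T$.** Put $t'=\min(T,t+s-2)$. The point $(t',-(t'/T)e)$ belongs to $\Theta$ and is within distance $s$ of $\theta$. Thus

$$
V(\theta)\ge t'/T\ge s/T+0.3\ge V(0,0)+0.3 .
$$

**Case $s\ge0.7T$.** Every point of $\Theta$ is within $0.6T+2\le s$ of $\theta$. Hence $l^\gamma_{FSAM}(\theta)=\max_\Theta l$, its largest possible value. So $\theta$ is a minimiser only if the Fisher SAM loss is constant.

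Unless that loss is constant, every minimiser therefore has $|t-T/2|>T/10$. It follows that

$$
\Delta(\hat\theta)^2\ge\frac{T^2}{100n}=\frac1{900\sqrt n}.\qquad ∎
$$
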